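# Two Piles of Cards: A Short Proof of the Catch-Up Theorems for Service Sports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a service sport, the Standard Rule (*SR*) awards each serve to the winner of the preceding point, and the Catch-Up Rule (*CR*) awards it to the loser. Suppose that points are independent, that the players win their serves with probabilities $p,q\in(0,1)$, and that the first to reach $k+1\ge 2$ points wins. Brams, Ismail, Kilgour, and Stromquist proved that, for a given first server, the two rules yield the same win probabilities, and that the expected length of a game is greater under *CR* exactly when $p+q>1$. They asked for a more insightful proof of the second fact. We derive both facts from one short counting lemma, with no binomial sums. The argument also shows that, when $p+q>1$, the length is stochastically greater under *CR*.

## 1. Introduction

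In badminton, squash, and volleyball, the result of one point determines who serves the next. Two opposite conventions are possible:

- Standard Rule (*SR*): Whoever wins a point serves next.
- Catch-Up Rule (*CR*): Whoever loses a point serves next.

Brams, Ismail, Kilgour, and Stromquist [3] compared these rules when points are independent, the chance of winning a point depends only on who serves, and the first player to reach a target score wins (Win-by-One). Their main result has two parts. Replacing *SR* by *CR* leaves each player's chance of winning unchanged (Theorem 1), and it increases the expected length of a game exactly when serving is an advantage (Theorem 2).

They prove the two parts separately. For the first, they follow the score through a predetermined schedule of serves, rule by rule. For the second, they use a lemma on random subsets to compute four conditional expectations, and then compare the resulting double sums by means of four binomial identities and a shift of indices. We know of no other proof of the second part.

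We obtain both parts from one observation. A game can be played with an opening card and two piles of cards, in such a way that changing the rule just exchanges the piles. Whether a player wins is decided by a count of all the cards, which the exchange does not affect. Whether a player wins by a wide margin is decided by a count that omits part of one pile, and the exchange moves this count in an evident direction.

The first count is essentially Anderson's [2]. Our contribution is to arrange the cards so that the same argument handles both rules and all margins at once, which eliminates the calculation behind Theorem 2 and strengthens its conclusion. The complete proof, in Sections 4.1 and 4.2, takes about a page and relies on no cited result. We also give a short proof of the remaining theorem of [3], on strategy-proofness.

## 2. Win-by-One

### 2.1 Probability of Winning

The players are $A$ (he) and $B$ (she), and $A$ serves first. Regardless of earlier results, $A$ wins each of his serves with probability $p$, and $B$ wins each of hers with probability $q$, where $0<p,q<1$. A Best-of-$(2k+1)$ game ends when a player has $k+1$ points. We write $Pr_R(A)$ for the probability that $A$ wins under rule $R$.

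Consider Best-of-3 first. Lay three cards face down, each naming one of the players. Card $c$ names the winner of the opening point. Card $a_1$ names the winner of the point played just after $A$ first scores, and card $b_1$ does the same for $B$.

Player $A$ wins exactly when at least two of the cards name him. Under *SR* he serves the points decided by $c$ and $a_1$, and under *CR* those decided by $c$ and $b_1$. Either way, two cards name him with probability $p$ and one with probability $1-q$, so

$$Pr_{SR}(A)=Pr_{CR}(A)=p^2+2p(1-p)(1-q).$$

**Theorem 1** ([3]). *For every $k\ge1$, each player is as likely to win a Best-of-$(2k+1)$ game under CR as under SR.*

The proof is in the Appendix. It replaces $a_1$ and $b_1$ by piles of $k$ cards each, and shows that the winner is the player named on a majority of the $2k+1$ cards.

Kingston [4] proved the corresponding equality for *SR* and alternating serves. Anderson [2] explained it by imagining that all $2k+1$ serves are played, an argument that applies to a large class of rules (see [6]). Counting points that are never played goes back to Fermat's solution of the problem of points.

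Our cards hold the same information as the serving schedule of [3], but we index each by the point that precedes it, not by its server. This is the familiar device of running a Markov chain from a stack of instructions at each state, used for example by Wilson [8]. It spares us from counting serves separately for each rule.

### 2.2 Expected Length of a Game

Let $EL_R$ be the expected number of points played under rule $R$, and put

$$\delta=p+q-1=p-(1-q)=q-(1-p).$$

For either player, $\delta$ is the chance of winning a point as server minus the chance of winning it as receiver.

A Best-of-3 game ends early when $c$ and $a_1$ both name $A$, or when $c$ and $b_1$ both name $B$:

| Result | *SR* | *CR* | Difference |
|---|---|---|---|
| $A$ wins 2-0 | $p\cdot p$ | $p(1-q)$ | $p\,\delta$ |
| $B$ wins 2-0 | $(1-p)q$ | $(1-p)(1-p)$ | $(1-p)\,\delta$ |

Hence $EL_{CR}-EL_{SR}=\delta$. In each row, the change of rule alters the probability of a single card by $\delta$.

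Longer games behave in the same way. For a player $C$ and $0\le j\le k$, let $Pr_R(C,j)$ be the probability that $C$ wins and the opponent scores at most $j$ points.

**Theorem 2.** *Consider a Best-of-$(2k+1)$ game with $k\ge1$ and $0<p,q<1$. For either player $C$ and every $j$ with $0\le j<k$, the differences*

$$Pr_{SR}(C,j)-Pr_{CR}(C,j)\qquad\text{and}\qquad EL_{CR}-EL_{SR}$$

*have the sign (positive, zero, or negative) of $p+q-1$. In particular, $EL_{CR}>EL_{SR}$ if and only if $p+q>1$.*

This too is proved in the Appendix. The statement about expected lengths is Theorem 2 of [3]. The statement about $Pr_R(C,j)$ is stronger. Together with Theorem 1, it shows that when $p+q>1$ the game is stochastically longer under *CR*, even conditionally on who wins.

Exact probabilities of the final scores under *SR* have been derived by Paindaveine and Swan [5] and by Adler and Ross [1], among others. Our comparison does not require evaluating them.

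### 2.3 Incentive Compatibility

Call a rule *strategy-proof* if, in every state, each player's chance of winning the game is at least as great after winning the current point as after losing it. By backward induction, no plan of deliberate losses can then help.

Two Trailing Rules are also studied in [3]. Under both, a player who is behind serves. After a tying point, *TRa* gives the serve to the player who had been ahead, and *TRb* gives it to the player who had been behind.

**Theorem 3** ([3]). *In a Best-of-$(2k+1)$ game, SR and CR are strategy-proof, and so is TRa if $p+q>1$. In Best-of-3, TRb is not strategy-proof if $p^2+q^2>1$.*

*Proof.* Under *SR* or *CR*, the player named on a majority of the cards wins (Lemma 1 in the Appendix). Losing the current point instead of winning it puts the opponent's name on the current card and leaves all other cards alone. This cannot turn a minority into a majority.

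For *TRb* we use the example of [3]. In Best-of-3, $A$ wins the game with probability $1-q^2$ if he takes the opening point, and with probability $p^2$ if he loses it.

The rule *TRa* is treated in the Appendix. ∎

## 3. Summary and Conclusions

Under Win-by-One, *SR* and *CR* use the same cards with the two piles exchanged. The winner depends on both piles equally, so the win probabilities agree. A wide victory depends on more of the winner's pile than of the loser's. The winner's pile consists of his or her own serves under *SR*, and of the opponent's serves under *CR*. When serving is an advantage, *CR* therefore makes wide victories rarer and games longer.

## 4. Appendix

### 4.1 Theorem 1: The Winner Has a Majority of the Cards

Take $2k+1$ independent random cards

$$c,\qquad a_1,\dots,a_k,\qquad b_1,\dots,b_k,$$

each naming $A$ or $B$. The probability that a card names $A$ is as follows:

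| Rule | $c$ | each $a_i$ | each $b_i$ |
|---|---|---|---|
| *SR* | $p$ | $p$ | $1-q$ |
| *CR* | $p$ | $1-q$ | $p$ |

To play a point, turn over a card and award the point to the player it names. Begin with $c$. When $A$'s score becomes $i\le k$, turn over $a_i$ next. When $B$'s score becomes $i\le k$, turn over $b_i$ next.

Each point uses a new card, chosen only on the basis of the cards already seen. Given the earlier points, that card therefore has the probability in the table, which is the correct one for the player who is to serve. So this procedure reproduces the game under either rule.

**Lemma 1.** *Let $0\le j\le k$. Player $A$ wins, with $B$ scoring at most $j$ points, if and only if at least $k+1$ of the $k+j+1$ cards*

$$c,\quad a_1,\dots,a_k,\quad b_1,\dots,b_j$$

*name $A$. The same holds with the two players and the two piles interchanged.*

*Proof.* Stop play as soon as $A$ has $k+1$ points or $B$ has $j+1$. Only listed cards have been turned over, one for each point. In the first case, at least $k+1$ listed cards name $A$. In the second, at least $j+1$ of them name $B$, so at most $k$ name $A$. The argument for $B$ is symmetric. ∎

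*Proof of Theorem 1.* By Lemma 1 with $j=k$, the winner is the player named on a majority of the cards. Under both rules the cards are independent, with $k+1$ of them naming $A$ with probability $p$ and the other $k$ with probability $1-q$. ∎

The lemma also gives the extension in [3] to probabilities that vary from serve to serve or depend on the server's own earlier serves. Fix the results of $A$'s first $k+1$ serves and $B$'s first $k$. Under *SR* these are written, in order, on $c,a_1,\dots,a_k$ and on $b_1,\dots,b_k$. Under *CR* the piles are exchanged, so the majority, and hence the winner, is the same.

### 4.2 Theorem 2: Margins and Lengths under *SR* and *CR*

*Proof of Theorem 2.* Fix $j<k$, and call a card a *success* if it names $C$. By Lemma 1, $Pr_R(C,j)$ is the probability of at least $k+1$ successes among $k+j+1$ independent cards. These cards fall into two groups.

- The cards $c,a_1,\dots,a_j,b_1,\dots,b_j$. Changing the rule only permutes their success probabilities.
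- The remaining $k-j\ge1$ cards of $C$'s own pile. These are $C$'s serves under *SR* and the opponent's serves under *CR*. Passing from *CR* to *SR* therefore adds $\delta=p+q-1$ to each success probability.

Make the $k-j$ additions one at a time. A given card affects whether there are at least $k+1$ successes precisely when the other $k+j$ cards contain exactly $k$ successes. So each addition changes the probability of at least $k+1$ successes by

$$\delta\cdot P(\text{exactly } k \text{ successes among the other } k+j \text{ cards}).$$

(This is the elementary step behind Russo's formula [7].) The second factor is positive, because every success probability lies strictly between 0 and 1. Hence $Pr_{SR}(C,j)-Pr_{CR}(C,j)$ has the sign of $\delta$.

If the loser scores $y$ points, the game lasts $2k+1-(k-y)$ points, and $k-y$ is the number of $j\in\{0,\dots,k-1\}$ with $y\le j$. Taking expectations gives

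$$EL_R=2k+1-\sum_{j=0}^{k-1}\bigl[Pr_R(A,j)+Pr_R(B,j)\bigr].$$

The sum is nonempty because $k\ge1$, so $EL_{CR}-EL_{SR}$ also has the sign of $\delta$. ∎

### 4.3 Theorem 3: The Rule *TRa*

*Proof.* Assume $p+q>1$. Continue play under *TRa* for all $2k+1$ points, so that the winner is the player ahead at the end. Let the *position* be $A$'s lead, writing a tie as $0_A$ or $0_B$ according to who serves next. Order the positions by

$$\cdots<-2<-1<0_B<0_A<1<2<\cdots.$$

The position determines the server. A loss by $A$ at $1$ leads to $0_A$, and a win by $A$ at $-1$ leads to $0_B$.

From any state, run two copies of the game, with $A$ winning the current point in the first and losing it in the second. Decide each later point in both copies by one fresh uniform variable $U\in[0,1]$. Player $A$ wins the point if he serves and $U<p$, or if he receives and $U<1-q$.

The first copy starts above the second, and we claim that it never falls below. The two leads always have the same parity, so there are three cases.

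1. If the positions are equal, the copies move together.
2. If the positions are $0_A$ and $0_B$, then $A$ wins the point in the first copy whenever he wins it in the second, because $p>1-q$.
3. If the leads differ by at least 2, they can at worst become equal. The new positions then coincide, unless the copies came from $1$ and $-1$, in which case they are $0_A$ and $0_B$, in that order.

Thus $A$ wins the first copy whenever he wins the second, and $B$ wins the second whenever she wins the first. Neither player gains by losing the current point. ∎
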